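\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Polyhedral Log-concave Distributions\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

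\begin{document}
\maketitle

\begin{abstract}
We consider log-concave density estimation when the dimension is part of the input. We show that every density on $\R^d$ whose negative logarithm is a maximum of $m$ affine functions can be learned to total variation distance $\eps$ in time $\exp(\polylog(dm/\eps))$. No separation, smoothness or conditioning assumption is made, and the density may also be restricted to a polyhedron with $m$ facets. The general methods in the literature take time exponential in $d$ on this family.

The algorithm competes with the best such description of an arbitrary target. Given samples from any density $f$, it returns a log-concave density at distance at most $\opt_m(f)+\eps$ from $f$, where $\opt_m(f)$ is the $L_1$ error of the best $m$-piece upper envelope of $f$. No statistical query algorithm achieves this guarantee in polynomial time.
\end{abstract}

\section{Introduction}\label{sec:intro}

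\subsection{Background and Motivation}

A density on $\R^d$ is log-concave if it has the form $e^{-\phi}$ for a convex function $\phi$, called its potential. Diakonikolas, Kane and Stewart~\cite{DKS17} proved that $\tilde O_d(\eps^{-(d+5)/2})$ samples suffice to learn any such density in total variation distance. They asked for the optimal sample size, and for an efficient algorithm in general dimension.

Both questions have since been studied in depth. Kur, Dagan and Rakhlin~\cite{KDR19} showed that the sample complexity is $\tilde\Theta_d(\eps^{-(d+4)/2})$. Axelrod et al.~\cite{ADSSV19} computed the maximum likelihood estimator (MLE) in time polynomial in the dimension and the sample size. However, \cite{KDR19} also showed that $2^{\Omega(d)}$ samples are needed for constant accuracy. An algorithm that is useful in high dimensions must therefore take advantage of targets that are simpler than the worst case.

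There is a natural measure of simplicity for this purpose. A closed convex function is the supremum of its affine minorants, and one can count how many of them are needed. This count governs the adaptation of the MLE in low dimensions~\cite{FGKS21}. It is the analogue of the number of pieces in the univariate theory of~\cite{CDSS14}. For densities with $m$ pieces, the VC argument used in~\cite{DKS17} gives an estimator with $\poly(d,m,1/\eps)$ samples, but evaluating it is a nonconvex search over about $dm$ parameters. The MLE does not help. It is supported on the convex hull of the data, so it needs exponentially many samples even for the uniform distribution on a cube~\cite{DFM92}.

\subsection{Our Results and Comparison to Prior Work}\label{ssec:results}

This paper is about the following question:
\begin{center}
{\em Can a log-concave density with few affine pieces be learned\\ without spending time exponential in the dimension?}
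\end{center}
We show that quasi-polynomial time is enough.

\medskip
\noindent{\bf Notation and Definitions.}
We identify a density $f$ with its distribution and write $f(A)=\int_A f$. For two densities, $\dtv(f,h)=\frac12\|f-h\|_1=\int(h-f)_+$. Running times count operations on real numbers, and algorithms may draw uniform and Gaussian random variables.

\begin{definition}
An {\em $m$-piece density} is a probability density of the form
$$f(x)=\exp\Big(-\max_{k\le m_1}a_k(x)\Big)\,\one_P(x),$$
where the $a_k$ are affine, $P$ is an intersection of $m_2$ halfspaces, and $m_1+m_2\le m$.
\end{definition}

Examples include uniform and exponential distributions on polytopes, and densities proportional to $e^{-\|x\|}$ for a polyhedral norm. The next definition measures the error of describing an arbitrary density by $m$ pieces.

\begin{definition}
An {\em $m$-piece envelope} of a density $f$ is an integrable function $\bar f=\exp(-\max_{k\le m}a_k)$, with the $a_k$ affine, such that $\bar f\ge f$. We let $\opt_m(f)$ be the infimum of $\|\bar f-f\|_1$ over all such envelopes.
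\end{definition}

Every $m$-piece density has $\opt_m(f)=0$. Indeed, choose $H$ with $f\le e^H$, and replace each constraint $n\cdot x\le b$ of $P$ by the affine piece $-H+\lambda(n\cdot x-b)$. The resulting function equals $f$ on $P$ and decreases to zero off $P$ as $\lambda\to\infty$. It is integrable, since otherwise all its pieces would be non-increasing along some direction, and $f$ would not be integrable either.

\begin{theorem}[Main Result]\label{thm:main}
There is an algorithm with the following guarantee. Given $d,m\ge1$, $\eps\in(0,1/2)$, and samples from an arbitrary density $f$ on $\R^d$, it runs in time $\exp(\polylog(dm/\eps))$ and outputs a log-concave density $h$ that, with probability at least $9/10$, satisfies
$$\dtv(h,f)\le \opt_m(f)+\eps .$$
In particular, it learns every $m$-piece density to error $\eps$.
\end{theorem}

The hypothesis is proportional to $e^{-\psi}$ on an ellipsoid, where $\psi$ is a convex function given by a circuit of size $\poly(dm/\eps)$. It can be approximately sampled in polynomial time.

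To our knowledge, no algorithm with running time $2^{o(d)}$ has been published for $\poly(d)$-piece densities. The case of a constant potential is already the problem of learning a polytope from uniform samples. That problem goes back to Frieze, Jerrum and Kannan~\cite{FJK96}, and Goyal and Rademacher~\cite{GR09} asked whether it can be solved efficiently for $\poly(d)$ facets. Polynomial time algorithms are known for parallelepipeds~\cite{FJK96} and simplices~\cite{AGR13}.

A non-constant potential brings a difficulty that polytopes do not have. A facet is witnessed by a halfspace that contains no samples. An affine piece of the potential has no such witness: there are samples on both sides of every kink, the change of slope may be tiny, and the values of the potential are never observed.

Our second result shows that the running time in Theorem~\ref{thm:main} cannot be made polynomial in the statistical query (SQ) model. Here an algorithm submits functions $\chi:\R^d\to[-1,1]$ and receives $\E_f[\chi]$ up to an additive tolerance $\tau$. After an initial change of coordinates, our algorithm uses its samples only to compute such averages.

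\begin{proposition}\label{prop:sq}
Let $k$ be a positive multiple of $4$, $d\ge2k^2$, $m=2d+2$ and $\eps=k^{-5k}$. An SQ algorithm with tolerance $\tau$ and the error guarantee of Theorem~\ref{thm:main} makes at least $\frac12\tau^2(d/2k)^{k/4}$ queries.
\end{proposition}

For $\eps=1/d$, either the number of queries or $1/\tau$ must thus be $d^{\Omega(\log d/\log\log d)}$.

\medskip
\noindent{\bf Remark.}
The robustness in Theorem~\ref{thm:main} is one-sided. If an adversary deletes any $\alpha$ fraction of the mass of an $m$-piece density, then $\opt_m\le\alpha/(1-\alpha)$. The theorem does not cover inserted outliers, as the estimator of~\cite{DKS17} does. Proposition~\ref{prop:sq} uses targets with $\opt_m>0$. Finally, our proof bounds both time and samples by $\exp(O(\log^{45}(dm/\eps)))$. We have not tried to reduce the exponent.

\subsection{Related Work}

Learning intersections of halfspaces from labeled examples has been studied under Gaussian~\cite{KOS08} and log-concave distributions~\cite{Vem10,DKM26}. The latter results concern a constant number of halfspaces. Lee, Mehrotra and Zampetakis~\cite{LMZ24} estimate Gaussians and other exponential families under unknown truncation. Diakonikolas, Iakovidis, Kane and Ma~\cite{DIKM26} learn intersections of $k$ halfspaces from positive examples and a Gaussian reference in time $d^{O(\log(k/\eps))}$, with a matching SQ bound. They use the fact that a distribution on a half-line cannot match many Gaussian moments, and our Lemma~\ref{lem:poly} is a statement of that kind. Zhou~\cite{Zho26} gives a polynomial time algorithm for max-affine regression, where noisy values of the convex function are observed.

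Several of our tools are borrowed. Improving a density by exponential tilts along features that distinguish it from the data is classical~\cite{DDL97}. Correcting a predictor until a family of tests cannot tell it from the truth is the method of~\cite{TTV09,HKRR18}. Nonnegative polynomials on localized regions serve as certificates in the study of Massart noise~\cite{DKKTZ22}. Appell polynomials were combined with the Poincar\'e inequality by Liu and Li~\cite{LL22}. Together with cumulant bounds, they are also central to the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture (see~\cite{BKL26,BK26}). We need only the earlier logarithmic bound of Klartag~\cite{Kla23}. Extracting a direction from a tensor through an unlikely Gaussian contraction comes from~\cite{BKS15,MSS16}, and iterating the noncommutative Khintchine inequality comes from~\cite{HP93}.

\subsection{Technical Overview}

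We maintain a log-concave hypothesis $q=e^{-\psi}$ and decrease $\KL(f\|q)$. If $q$ is not yet accurate, then for some piece $a$ of the envelope, $q$ noticeably exceeds $e^{-a}$ on a set of noticeable mass. We have $q>f$ throughout the region $\{a>\psi\}$. Moving $\psi$ slightly towards $\max(\psi,a)$ therefore decreases the divergence, and it preserves convexity. The task is to find $a$, or another affine function that serves equally well.

Our basic tool finds non-Gaussian directions. Condition a log-concave distribution on {\em any} event of inverse polynomial probability. We show that the cumulant tensors of the result have small norm under every flattening into a matrix. Consequently, if the marginal along a unit vector $w$ is non-Gaussian, a random contraction yields a vector with inverse polylogarithmic correlation with $w$. This happens with inverse quasi-polynomial probability.

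Suppose that $u$ is a guess for the slope $v$ of $a$, and let $w$ be the direction of $v-u$. Restrict attention to the region where $u\cdot x-\psi(x)$ is large. Within it, points with large $w\cdot x$ satisfy $a>\psi$, and hence $q>f$. If we could restrict further to $\{q\le f\}$, the marginal along $w$ would have no upper tail. It would be non-Gaussian, and we could improve $u$. A polylogarithmic number of improvements would locate $a$.

We cannot compute the set $\{q\le f\}$. We use instead the set on which a predictor $g$ of $(q-f)/(q+f)$ is small. If the marginal along $w$ on this set is non-Gaussian, we improve $u$ as before. If it is close to Gaussian, a nonnegative polynomial of low degree isolates its upper tail, and there $g$ is too small. Some monomial then correlates with the error of $g$, and we improve $g$ instead. This can happen only quasi-polynomially many times. The predictor need not have any convexity, and $q$ and $f$ need not overlap.

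\subsection{Organization}
Section~\ref{sec:prelims} lists the known results that we use. Sections~\ref{sec:main} and~\ref{sec:sq} prove Theorem~\ref{thm:main} and Proposition~\ref{prop:sq}. Section~\ref{sec:concl} states some open questions.

\section{Preliminaries}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_r}$ for the Schatten $r$-norm. The letter $C$ denotes universal constants.

\medskip
\noindent{\bf Log-concave Distributions.} Marginals of log-concave distributions are log-concave. We also use the following facts.

\begin{fact}[\cite{LV07}]\label{fact:lv}
(a) A real log-concave random variable $Y$ has density at most $\Var[Y]^{-1/2}$, and $\Pr[|Y|>t\,\E[Y^2]^{1/2}]\le e^{1-t}$ for all $t>0$.

(b) A log-concave density on $\R^d$ with mean $0$ and covariance $I$ is at most $2^{8d}d^{d/2}$ everywhere, and at least $2^{-8d}$ on $\{|x|\le1/9\}$.

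(c) Given an evaluation oracle for a convex $K$-Lipschitz function $\psi$ on a ball of radius $N\ge1$, one can sample from the density proportional to $e^{-\psi}$ on that ball, up to total variation error $\zeta$, in time $\poly(d,K,N,1/\zeta)$.
\end{fact}

\begin{fact}[\cite{Kla23}]\label{fact:kls}
If $\mu$ is log-concave on $\R^d$ and $F$ is smooth, then
$\Var_\mu[F]\le C\log(2d)\,\|\Cov(\mu)\|\,\E_\mu|\nabla F|^2$.
\end{fact}

\begin{fact}[{\cite[Theorem 7]{CW01}}]\label{fact:cw}
If $\mu$ is log-concave, $F$ is a polynomial of degree at most $k$, and $r\ge2$, then
$\|F\|_{L^r(\mu)}\le(Cr)^k\|F\|_{L^2(\mu)}$.
\end{fact}

\noindent{\bf Tensors.}
The cumulant tensors of a distribution $\rho$ are the symmetric tensors $\kappa_n$ defined by the formal power series
$\log\E_\rho[e^{\theta\cdot x}]=\sum_{n\ge1}\kappa_n(\theta,\dots,\theta)/n!$.
The {\em $(i,j)$ flattening} of a symmetric tensor of order $i+j$ is the $d^i\times d^j$ matrix of its entries.

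\begin{fact}[Noncommutative Khintchine inequality; see {\cite[Section 9.8]{Pis03}}]\label{fact:nck}
Let $M_1,\dots,M_n$ be matrices of the same shape. Let $M_{\rm row}$ and $M_{\rm col}$ be the block row and block column that they form. For independent standard Gaussians $Z_i$ and $r\ge2$,
$$\E\Big\|\sum_iZ_iM_i\Big\|_{S_r}^r\le(C\sqrt r)^r\big(\|M_{\rm row}\|_{S_r}^r+\|M_{\rm col}\|_{S_r}^r\big).$$
\end{fact}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Write $\opt=\opt_m(f)$. We may assume $\opt\le1$. Otherwise the error bound is vacuous, and a clock enforces the running time. For a sufficiently large universal constant $C_0$, set
$$N=\lceil C_0dm/\eps\rceil,\quad \delta=1/N,\quad K=N^5,\quad L=\lceil15\ln N\rceil,\quad \Omega=\{x:|x|\le N\}.$$
We use freely that $N$ and $L$ exceed any fixed constant. Every estimate below is made with fresh samples.

\subsection{Reduction to Finding a Cut}

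\noindent{\bf Normalization.}
For the analysis, fix an $m$-piece envelope $\bar f$ of mass at most $1+\opt+\delta$. Let $\mu=\bar f/\int\bar f$, and let $x_0$ be its mean. Then $\mu$ is log-concave and $f\le3\mu$.

Let $w$ be a unit vector and $\sigma^2=\Var_\mu[w\cdot x]$. Under $f$, the variable $w\cdot(x-x_0)$ has second moment at most $3\sigma^2$. By Fact~\ref{fact:lv}(a), it has fourth moment $O(\sigma^4)$ and density at most $3/\sigma$. The density bound forces its variance to be at least $\sigma^2/108$.

We apply the affine map that gives a sample of size $\poly(N)$ mean $0$ and covariance $I$. By Chebyshev's inequality, with probability $0.99$ we then have $|\E_f[x]|\le\delta$ and $\|\Cov(f)-I\|_F\le\delta$. Assume that this happens. The preceding comparisons give
\begin{equation}\label{eq:mu}
I/4\preceq\Cov(\mu)\preceq120I,\qquad |x_0|\le20 .
\end{equation}
Fact~\ref{fact:lv}(a), applied to each coordinate, gives $f(\Omega^c)\le N^{-10}$. We discard all samples outside $\Omega$. From now on $f$ denotes the conditional density, and $\bar f$ is multiplied by the same normalizing factor. This changes the target by at most $N^{-10}$ in total variation. By Cauchy--Schwarz and the fourth moment bound, it changes the covariance by $O(dN^{-5})$ in Frobenius norm. We now have
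\begin{equation}\label{eq:f}
f\le\bar f\le4\mu,\qquad \int\bar f\le1+\opt+2\delta,\qquad \|\Cov(f)-I\|_F\le1,\qquad \E_f[xx^T]\preceq2I .
\end{equation}

The slopes of the envelope may be arbitrarily large. The first lemma removes this issue.

\begin{lemma}\label{lem:slopes}
There are $K$-Lipschitz affine functions $a'_0,\dots,a'_m$ such that $\tilde f=\min_ke^{-a'_k}$ satisfies $\tilde f\ge f$ and $\int_\Omega\tilde f\le1+\opt+O(\delta)$. Moreover, $f\le e^{N^2}$.
\end{lemma}
\begin{proof}
Let $\Phi=-\log\bar f=\max_ka_k$ and $H=N^2$. By \eqref{eq:mu} and Fact~\ref{fact:lv}(b), we have $\Phi\ge-H$ everywhere and $\Phi\le H$ within distance $1/20$ of $x_0$. The first bound gives $f\le e^H$.

Put $a'_0=-H$, and put $a'_k=a_k$ whenever $a_k$ is $K$-Lipschitz. Call the other pieces steep. A steep piece can be written as
$$a_k(x)=-H+\lambda_k\big(n_k\cdot(x-x_0)-b_k\big),\qquad |n_k|=1,\quad\lambda_k>K.$$
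Evaluating at $x_0+n_k/20$ shows that $b_k\ge1/40$. Define $a'_k$ by replacing $\lambda_k$ with $K$. This is a convex combination of $a_k$ and $-H$. Hence $\Phi'=\max_ka'_k$ satisfies $-H\le\Phi'\le\Phi$, and $\tilde f\ge f$.

Let $\zeta=160H/K$. Suppose that $\Phi'(x)\le3H$, and let $x'=x_0+(x-x_0)/(1+\zeta)$. For a steep piece,
$n_k\cdot(x-x_0)\le b_k+4H/K\le(1+\zeta)b_k$, so $a_k(x')\le-H$. It follows that
$\Phi(x')=\Phi'(x')\le\Phi'(x)+2\zeta H$, where we used convexity and $\Phi'(x_0)-\Phi'(x)\le2H$. Therefore
$$\int_\Omega e^{-\Phi'}\le e^{2\zeta H}(1+\zeta)^d\int_{\R^d}e^{-\Phi}+e^{-3H}\vol(\Omega)\le1+\opt+O(\delta),$$
since $\zeta H=160\delta$ and $\vol(\Omega)\le e^H$.
\end{proof}

\begin{definition}
A convex function $\psi:\Omega\to\R$ is {\em admissible} if it is $3K$-Lipschitz and $\psi(0)=0$. Let $q_\psi$ be the density on $\Omega$ proportional to $e^{-\psi}$. A {\em cut} for $\psi$ is a function
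$$z(x)=\big(u\cdot x-c-\psi(x)\big)_+,\qquad |u|\le2K,\quad|c|\le5KN .$$
Its {\em gain} is $\int z\,(q_\psi-f)$. Every cut takes values in $[0,U]$, where $U=10KN$.
\end{definition}

Most of the work goes into the following statement.

\begin{proposition}\label{prop:cut}
Let $\psi$ be admissible, and suppose that $q=q_\psi$ satisfies $\E_q[xx^T]\preceq9I$. There is an algorithm that uses samples from $f$ and $q$ and evaluations of $\psi$, runs in time $\exp(O(L^{45}))$, and returns either a cut or ``none''. With probability at least $1-N^{-30}$, both of the following hold.
\begin{itemize}
\item[(i)] If a cut is returned, its gain is at least $\delta^4$.
\item[(ii)] A cut is returned whenever there is a $K$-Lipschitz affine function $a$ with
\begin{equation}\label{eq:violated}
f\le e^{-a}\qquad\text{and}\qquad q\big(\{x:q(x)\ge e^{3\delta-a(x)}\}\big)\ge\delta .
\end{equation}
\end{itemize}
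\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Proposition~\ref{prop:cut}]
Start with $\psi=0$ and repeat the following steps, with $q=q_\psi$. After each update, subtract a constant to restore $\psi(0)=0$.
\begin{enumerate}
\item[(1)] Estimate $\E_q[xx^T]$ within $1$ in operator norm. Find a unit vector $e$ at which the estimated quadratic form is at least half its maximum. If its value at $e$ is at least $4$, replace $\psi$ by $\psi+N^{-4}(e\cdot x)^2$ and repeat this step.
\item[(2)] Otherwise $\E_q[xx^T]\preceq9I$. Run the algorithm of Proposition~\ref{prop:cut}. If it returns a cut $z$, replace $\psi$ by $\psi+(\delta^4/U^2)z$ and go to (1). If it returns ``none'', output $q$.
\end{enumerate}
Suppose for now that all estimates and calls succeed. Let $z$ be any function with $0\le z\le M$ and $\int z(q-f)\ge\Delta$, and let $\eta=\Delta/M^2$. Then
$$\KL(f\|q_{\psi+\eta z})-\KL(f\|q_\psi)=\eta\E_f[z]+\log\E_q[e^{-\eta z}]\le-\eta\Delta+\frac{\eta^2M^2}{2}=-\frac{\Delta^2}{2M^2}.$$
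This applies to Step (1) with $(\Delta,M)=(1,N^2)$, by \eqref{eq:f}, and to Step (2) with $(\Delta,M)=(\delta^4,U)$. The initial divergence is at most $\log\sup f+\log\vol(\Omega)\le2N^2$. So there are at most $4N^6$ updates in Step (1) and at most $400N^{22}$ in Step (2).

The function $\psi$ stays admissible. An update in Step (2) produces
$(1-\eta)\psi+\eta\max(\psi,u\cdot x-c)$ with $\eta\in(0,1)$. This function is convex, and its Lipschitz constant is at most the larger of $2K$ and the previous constant. The updates in Step (1) preserve convexity and add at most $4N^6\cdot2N^{-3}\le K$ to the Lipschitz constant in total.

At termination, none of the functions $a'_k$ of Lemma~\ref{lem:slopes} satisfies \eqref{eq:violated}. Thus $q\le e^{3\delta}\tilde f$ outside a set of $q$-mass at most $(m+1)\delta$. Since $\tilde f\ge f$,
$$\dtv(q,f)=\int(q-f)_+\le(m+1)\delta+\int_\Omega(e^{3\delta}\tilde f-f)\le\opt+O(m\delta).$$
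Undoing the normalization gives error at most $\opt+\eps$.

Step (1) fails with probability at most $N^{-30}$ when it uses $\poly(N)$ samples, by Hoeffding's inequality. We draw from $q$ using Fact~\ref{fact:lv}(c), with errors that sum to at most $0.01$ over all draws. A union bound gives success probability at least $9/10$, and the total time is $\exp(O(L^{45}))$.
\end{proof}

\noindent{\bf \em Proof Overview for Proposition~\ref{prop:cut}:}
We classify directions as regular or irregular for $f$ conditioned on a set $S$. Section~\ref{ssec:directions} shows that an irregular direction can be guessed approximately, and that a regular direction has an upper tail which a polynomial can detect. Section~\ref{ssec:cut} uses the first fact to refine a slope and the second to correct a predictor. We fix the parameters
$$B=22L^2,\qquad s=32B,\qquad D=6s^2,\qquad \gamma=\frac1{8L^{10}},\qquad \xi=N^{-3D}.$$

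\subsection{Regular and Irregular Directions}\label{ssec:directions}

Throughout this subsection, $S\subseteq\Omega$ is any measurable set with $f(S)\ge e^{-L}$. We let $\rho$ be $f$ conditioned on $S$, and let $\kappa_n$ be the cumulant tensors of $\rho$. By \eqref{eq:f}, we have $\rho\le e^{2L}\mu$.

\begin{definition}
A unit vector $w$ is {\em regular} for $S$ if $|\kappa_2(w,w)-1|\le1/2$ and
$$|\kappa_{k+2}(w,\dots,w)|\le k!\,(10s)^{-k}\qquad\text{for }1\le k\le D-2 .$$
Otherwise it is {\em irregular}.
\end{definition}

\begin{lemma}\label{lem:flat}
We have $|\E_\rho[x]|\le B$ and $\|\Cov(\rho)-I\|_F\le65L^4$. For $i,j\ge1$, the $(i,j)$ flattening of $\kappa_{i+j}$ has operator norm at most $i!\,j!\,(4L^2)^{i+j}$.
\end{lemma}
\begin{proof}
Define the Appell polynomials $A_k$ of $\mu$, with values in the symmetric tensors of order $k$, by
$$\frac{e^{\theta\cdot x}}{\E_\mu[e^{\theta\cdot x}]}=\sum_{k\ge0}\langle A_k(x),\theta^{\otimes k}\rangle .$$
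Then $A_0=1$, $A_1=x-x_0$, and $\E_\mu[A_k]=0$ for $k\ge1$. Differentiating in $x$ gives
$\partial_l\langle A_k,V\rangle=\langle A_{k-1},V(e_l,\cdot)\rangle$ for symmetric $V$. By Fact~\ref{fact:kls}, \eqref{eq:mu} and induction on $k$, the polynomial $F=\langle A_k,V\rangle$ satisfies $\|F\|_{L^2(\mu)}\le(CL)^{k/2}\|V\|_F$. Symmetrizing $V$ shows that this holds for all $V$. For $k\ge1$, Fact~\ref{fact:cw} now gives
$$\|F\|_{L^2(\rho)}\le\|F\|_{L^{2L}(\rho)}\le e\,\|F\|_{L^{2L}(\mu)}\le(CL^{3/2})^k\|V\|_F\le L^{2k}\|V\|_F .$$
By Cauchy--Schwarz, the $d^i\times d^j$ matrix $\Gamma_{ij}=\E_\rho[A_iA_j^T]$ has norm at most $L^{2(i+j)}$ for all $i,j\ge0$. The case $(1,0)$ gives $|\E_\rho[x]|\le L^2+20\le B$.

Let $\Lambda_\rho$ and $\Lambda_\mu$ be the cumulant generating series. Multiplying two copies of the defining identity, averaging over $\rho$, and taking logarithms yields
$$\Lambda_\rho(\theta+\theta')-\Lambda_\mu(\theta)-\Lambda_\mu(\theta')
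=\log\Big(1+\sum_{(i,j)\ne(0,0)}(\theta^{\otimes i})^T\Gamma_{ij}\,\theta'^{\otimes j}\Big).$$
Expand the logarithm. The part of bidegree $(i,j)$ is a sum over sequences of nonzero pairs that add up to $(i,j)$. There are at most $4^{i+j}$ such sequences, since each is encoded by a binary word of length $i+j$ divided into blocks. Each term is represented by a Kronecker product of matrices $\Gamma$, with a coefficient of absolute value at most $1$. Symmetrizing the row indices and the column indices does not increase the norm. So the symmetrized matrix of this part has norm at most $(4L^2)^{i+j}$.

For $i,j\ge1$, the left side shows that this matrix is the flattening of $\kappa_{i+j}/(i!\,j!)$. For $(i,j)=(2,0)$, it is $(\Cov(\rho)-\Cov(\mu))/2$ written as a column. Hence $\|\Cov(\rho)-\Cov(\mu)\|_F\le32L^4$. The same holds with $f$ in place of $\rho$, by taking $S=\Omega$. Together with \eqref{eq:f}, this gives the covariance bound.
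\end{proof}

The next lemma turns a large value of a multilinear map into a correlated vector. Below, $Z_1,Z_2,\dots$ are independent standard Gaussian vectors in $\R^d$.

\begin{lemma}\label{lem:round}
Let $T$ be a $k$-linear map from $(\R^d)^k$ to matrices, let $w$ be a unit vector, and let $R\ge1$ and $M>0$ satisfy
$$\E\|T(Z_1,\dots,Z_k)\|\le M,\qquad\|T(w,\dots,w)\|\ge(8/R)^kM .$$
Choose $j\in\{1,\dots,k\}$ uniformly. By a fixed rule, choose unit vectors $e,e'$ with
$e^TT(Z_1,\dots,Z_k)e'\ge\frac12\|T(Z_1,\dots,Z_k)\|$. Define $y\in\R^d$ by
$$y\cdot x=e^TT(Z_1,\dots,Z_{j-1},x,Z_{j+1},\dots,Z_k)\,e' .$$
Then $y\cdot w>|y|/R$ with probability at least $k^{-1}e^{-kR^2}(2d+2R^2)^{-2k}$.
\end{lemma}
\begin{proof}
Let $M_i=\E\|T(Z_1+Rw,\dots,Z_i+Rw,Z_{i+1},\dots,Z_k)\|$. Then $M_0\le M$, and $M_k\ge8^kM$ by Jensen's inequality. Fix the least $j\ge1$ with $M_j\ge8^jM$. It satisfies $M_{j-1}\le M_j/8$.

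First run the procedure with this $j$ and with its first $j$ inputs shifted by $Rw$. Consider the random seminorm
$$\mathcal N(x)=\|T(Z_1+Rw,\dots,Z_{j-1}+Rw,x,Z_{j+1},\dots,Z_k)\| .$$
We have $|y\cdot x|\le\mathcal N(x)$ for all $x$, and $y\cdot(Z_j+Rw)\ge\mathcal N(Z_j+Rw)/2$. Therefore
$$R\,\E[y\cdot w]\ge M_j/2-M_{j-1}\ge3M_j/8 .$$
For a fresh Gaussian $Z'$, we also have $\E|y|=\sqrt{\pi/2}\,\E|y\cdot Z'|\le\sqrt{\pi/2}\,M_{j-1}\le M_j/4$. So $X=R\,y\cdot w-|y|$ has mean at least $M_j/8\ge M$.

For a unit vector $x$, we have $\E[Z_1\,\mathrm{sign}(Z_1\cdot x)]=\sqrt{2/\pi}\,x$. Jensen's inequality then gives
$\|T(x_1,\dots,x_k)\|\le(\pi/2)^{k/2}M\prod_i|x_i|$. It follows that
$$\E[X_+^2]\le R^2\,\E|y|^2\le R^2\,2^kM^2(d+R^2)^{k-1}\le M^2(2d+2R^2)^k .$$
By Cauchy--Schwarz, $X>0$ with probability at least $p_0=(2d+2R^2)^{-k}$.

The likelihood ratio of the shifted inputs to the unshifted inputs has second moment $e^{jR^2}$. By Cauchy--Schwarz again, the same event has probability at least $p_0^2e^{-kR^2}$ without the shift. Finally, the procedure picks this $j$ with probability $1/k$.
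\end{proof}

\begin{lemma}\label{lem:guess}
There is a procedure $\mathrm{Guess}(S)$ that uses samples from $f$ and membership tests for $S$, runs in time $\exp(O(L^5))$, and outputs a unit vector $\hat w$. If $f(S)\ge e^{-L}$ and $w$ is irregular for $S$, then
$\Pr[\hat w\cdot w\ge\gamma]\ge\exp(-O(L^{24}))$.
\end{lemma}
\begin{proof}
Consider the linear map $x\mapsto(\Cov(\rho)-I)x$, with values in $d\times1$ matrices, and the $k$-linear maps
$$(x_1,\dots,x_k)\mapsto\kappa_{k+2}(x_1,\dots,x_k,\cdot,\cdot)/k!,\qquad1\le k\le D-2 .$$
We claim that each of these maps $T$, having $k$ arguments, satisfies
\begin{equation}\label{eq:typical}
\E\|T(Z_1,\dots,Z_k)\|\le L^{7k}/2 .
\end{equation}
For the first map, this follows from the Frobenius bound in Lemma~\ref{lem:flat}. For the others, the lemma bounds each flattening with $i,j\ge1$ by $(k+1)(4L^2)^{k+2}\le(128L^6)^k$. Apply Fact~\ref{fact:nck} with $r=L$ to $Z_1,\dots,Z_k$ in turn. Each application moves one tensor index to the rows or to the columns. We end with $2^k$ flattenings, each of rank at most $d^{k+1}$, so
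$$\E\|T(Z_1,\dots,Z_k)\|\le(C\sqrt L)^k(2^kd^{k+1})^{1/L}(128L^6)^k\le L^{7k}/2 .$$
This proves \eqref{eq:typical}. If $w$ is irregular, then one of the maps also satisfies $\|T(w,\dots,w)\|\ge2L^{-3k}$, because $10s=O(L^2)$.

The procedure estimates the tensors of all these maps to Frobenius error $L^{-3D}$. By the moment-cumulant formula and the bound $|x|\le N$, it suffices to estimate the moments of $\rho$ of order at most $D$ within $(DN)^{-CD}$. Rejection sampling does this with probability at least $1/2$ from $\exp(O(L^5))$ draws from $f$. In that case, the estimate of the relevant map satisfies the hypotheses of Lemma~\ref{lem:round} with $M=L^{7k}$ and $R=8L^{10}=1/\gamma$.

Pick one of the estimated maps uniformly, run the procedure of Lemma~\ref{lem:round}, and output $y/|y|$. The vectors $e,e'$ can be found by the power method. If $y=0$, or no sample falls in $S$, output any unit vector. Since $k\le D=O(L^4)$, the success probability is as stated.
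\end{proof}

We turn to regular directions.

\begin{lemma}\label{lem:poly}
The polynomial $p(t)=\sum_{j=0}^D(st)^j/j!$ is positive on $\R$. If $w$ is regular for $S$ and $Y=w\cdot x$, then
$$\frac\delta6\,\E_\rho[p(Y)\one_{Y\ge B}]-2\,\E_\rho[p(Y)\one_{Y<B}]\ge e^L .$$
\end{lemma}
\begin{proof}
The degree $D$ is even. At a minimizer $t$ we have $p'(t)=0$, so $t\ne0$ and $p(t)=(st)^D/D!>0$. Taylor's theorem also gives $p(t)\le e^{st}+(st)^D/D!$ for all real $t$.

Let $P(\zeta)=\sum_{j=1}^D\kappa_j(w,\dots,w)\zeta^j/j!$. For complex $\zeta$ with $|\zeta|\le2s$, regularity gives
$|P''(\zeta)-1|\le\frac12+\sum_{k\ge1}5^{-k}=\frac34$. Lemma~\ref{lem:flat} gives $|P'(0)|\le B$. Hence $|P|\le4s^2$ on this disk, and
$$P(s)\ge s^2/8-Bs=96B^2 .$$
Write $e^{P(\zeta)}=\sum_jc_j\zeta^j$. Then $c_j=\E_\rho[Y^j]/j!$ for $j\le D$. Cauchy's estimate gives $|c_j|s^j\le e^{4s^2}2^{-j}$ for all $j$. As $D=6s^2$, both $c_Ds^D$ and $\sum_{j>D}|c_j|s^j$ are at most $1$. We conclude that
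$$\E_\rho[p(Y)]\ge e^{96B^2}-1,\qquad \E_\rho[p(Y)\one_{Y<B}]\le e^{sB}+c_Ds^D\le e^{32B^2}+1 .$$
The lemma follows, since $\delta\ge e^{-L}$ and $B\ge L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cut}}\label{ssec:cut}

All sets and functions in this subsection are on $\Omega$. Let $g^\ast=(q-f)/(q+f)$. The algorithm maintains a {\em predictor} $g:\Omega\to[-1,1]$, initially zero. Its {\em residual} is
$$\sigma=(g^\ast-g)(q+f)=(1-g)q-(1+g)f .$$
A {\em test} is a function $\chi:\Omega\to[-1,1]$, and it is {\em violated} if $|\int\chi\sigma|\ge\xi$. The second formula for $\sigma$ shows that $\int\chi\sigma$ can be estimated from samples of $q$ and $f$. Put
$$W=\{x:g(x)\le\delta/6\},\qquad r_j=K(1-\gamma^2/4)^{j/2}.$$
Let $J$ be the first index with $L^2r_J\le\delta/8$. Then $J=O(L^{21})$, and $L^2r_j\ge\delta/16$ for all $j\le J$.

\medskip
\noindent{\bf A Trial.} Given $g$, the following random process lists some tests and some cuts.
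\begin{enumerate}
\item[(1)] List the test $\one_{W^c}$. Draw $c$ and $c'$ independently and uniformly from $[-5KN,5KN]$. Set $u_0=0$.
\item[(2)] For $j=0,\dots,J$:
\begin{enumerate}
\item[(a)] Let $S_j=\{x\in W:u_j\cdot x-\psi(x)\ge c-2L^2r_j\}$. List the tests $\one_{S_j}(x)\,(x/N)^\alpha$ for all monomials of degree $|\alpha|\le D$.
\item[(b)] If $|u_j|\le2K$, list the cut $z_j=(u_j\cdot x-c'-\psi)_+$ and the test $\one_{W^c}z_j/U$.
\item[(c)] Toss a fair coin. Set $u_{j+1}=u_j$ on heads, and $u_{j+1}=u_j+(\gamma r_j/2)\,\mathrm{Guess}(S_j)$ on tails.
\end{enumerate}
\end{enumerate}
The trial is {\em useful} if it lists a violated test or a cut of gain at least $2\delta^4$.

\begin{lemma}\label{lem:trial}
Suppose that a $K$-Lipschitz affine function $a$ satisfies \eqref{eq:violated}. Then, for every predictor $g$, a trial is useful with probability at least $\exp(-O(L^{45}))$.
\end{lemma}
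\begin{proof}
Let $v=\nabla a$ and $G(x)=v\cdot x-\psi(x)$, so that $|G|\le4KN$. There is a constant $c_0$ with $a+\log q=G-c_0$. In this notation, \eqref{eq:violated} says that
$$q\ge e^{G-c_0}f,\qquad q(\{G\ge c_0+3\delta\})\ge\delta .$$
In particular $c_0+3\delta\le4KN$. Where $G\ge c_0+\delta$, we have $g^\ast\ge\tanh(\delta/2)\ge\delta/3$. Hence
\begin{equation}\label{eq:sign}
\sigma\ge(\delta/6)f\ \text{ on }W\cap\{G\ge c_0+\delta\},\qquad\qquad \sigma\ge-2f\ \text{ everywhere.}
\end{equation}

If $f(W)<2e^{-L}$, then
$\int_{W^c}\sigma\le q(W^c)-f(W^c)-(\delta/6)f(W^c)\le2e^{-L}-\delta/12\le-\xi$, and the first test is violated. So assume $f(W)\ge2e^{-L}$. Choose a quantile $t\in[-4KN,4KN]$ with
\begin{equation}\label{eq:quantile}
f(W\cap\{G\ge t\})\ge2e^{-L}\ge f(W\cap\{G>t\}),
\end{equation}
and let $\theta=\max(c_0+3\delta-t,\ \delta)$. Note that $|t+\theta/2|\le4KN+\delta$. We condition on the event
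\begin{equation}\label{eq:offsets}
|c-t|\le\delta/16,\qquad|c'-t-\theta/2|\le\delta/16,
\end{equation}
which has probability $N^{-O(1)}$. Let $j^\ast\le J$ be the first index with $L^2r_{j^\ast}\le\theta/8$.

Call $u_j$ {\em accurate} if $|v-u_j|\le r_j$. The vector $u_0$ is accurate. For an accurate $u_j$, let
$E_j=\{x:|(v-u_j)\cdot x|>L^2r_j\}$. Both $\mu$ and $q$ are log-concave with bounded second moments in every direction, and $f\le4\mu$. So Fact~\ref{fact:lv}(a) gives
\begin{equation}\label{eq:tail}
f(E_j)\le e^{-2L},\qquad q(E_j)\le e^{-2L}.
\end{equation}
Since $|c-t|\le L^2r_j$, the set $S_j$ contains $(W\cap\{G\ge t\})\setminus E_j$. Thus
\begin{equation}\label{eq:S}
f(S_j\setminus E_j)\ge e^{-L},\qquad\text{and}\qquad G(x)\ge t-3L^2r_j+(v-u_j)\cdot x\ \text{ on }S_j .
\end{equation}

\begin{claim}\label{claim:step}
Suppose that $j<j^\ast$, that $u_j$ is accurate, and that no test listed at step $j$ is violated. Conditionally on the past, $u_{j+1}$ is accurate with probability at least $\exp(-O(L^{24}))$.
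\end{claim}
\begin{proof}
If $|v-u_j|\le r_j/2$, it suffices that the coin shows heads. Otherwise let $w=(v-u_j)/|v-u_j|$. If $x\in S_j$ and $w\cdot x\ge B=22L^2$, then \eqref{eq:S} gives
$$G(x)\ge t+8L^2r_j>t+\theta\ge c_0+3\delta .$$
Suppose that $w$ were regular for $S_j$. By \eqref{eq:sign} and Lemma~\ref{lem:poly},
$$\int_{S_j}p(w\cdot x)\,\sigma(x)\,dx\ge f(S_j)\,e^L\ge1 .$$
Expand $p(w\cdot x)$ in the monomials $(x/N)^\alpha$. The absolute values of the coefficients sum to at most
$\sum_{i\le D}(sN\sqrt d)^i/i!\le N^{3D}=1/\xi$. So a test listed at step $j$ would be violated.

Hence $w$ is irregular. By Lemma~\ref{lem:guess}, with probability at least $\exp(-O(L^{24}))$ the coin shows tails and $\mathrm{Guess}(S_j)\cdot w\ge\gamma$. In that case
$$|v-u_{j+1}|^2\le r_j^2-\gamma^2r_j^2/2+\gamma^2r_j^2/4=r_{j+1}^2 .\qedhere$$
\end{proof}

\begin{claim}\label{claim:end}
If $u_{j^\ast}$ is accurate, then the trial is useful.
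\end{claim}
\begin{proof}
We drop the index $j^\ast$, so that $L^2r\le\theta/8$.

Suppose first that $t\ge c_0+2\delta$. Then $\theta=\delta$. On $S\setminus E$, \eqref{eq:S} gives $G\ge t-4L^2r\ge c_0+\delta$. By \eqref{eq:sign}, \eqref{eq:tail} and \eqref{eq:S},
$$\int_S\sigma\ge(\delta/6)e^{-L}-2e^{-2L}\ge e^{-2L}\ge\xi .$$
So the test $\one_S$ is violated.

Now suppose that $t<c_0+2\delta$. Then $t+\theta=c_0+3\delta$. We have $|u|\le2K$, so the cut $z=(u\cdot x-c'-\psi)_+$ is listed. Outside $E$, \eqref{eq:offsets} gives
$$\big|(u\cdot x-c'-\psi)-(G-t-\theta/2)\big|\le\theta/8+\delta/16\le\theta/4 .$$
Thus, outside $E$, the inequality $z>0$ implies $G>t$, and $G\ge c_0+3\delta$ implies $z\ge\delta/4$. By \eqref{eq:quantile} and \eqref{eq:tail},
$$f(W\cap\{z>0\})\le3e^{-L},\qquad\int zq\ge\delta^2/8 .$$
If the test $\one_{W^c}z/U$ is violated, we are done. Otherwise, since $q-f=\sigma+g(q+f)$ and $g>\delta/6$ on $W^c$,
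$$\int_{W^c}z(q-f)\ge\frac\delta6\int_{W^c}zq-U\xi,\qquad\text{while}\qquad\int_Wz(q-f)\ge\int_Wzq-3Ue^{-L}.$$
Recall that $U=10N^6$ and $\xi\le e^{-L}\le N^{-15}$. Adding the two inequalities, the gain of $z$ is at least $\delta^3/48-40N^{-9}\ge2\delta^4$.
\end{proof}

Apply Claim~\ref{claim:step} successively for $j=0,\dots,j^\ast-1$. With probability at least
$N^{-O(1)}\exp(-O(JL^{24}))=\exp(-O(L^{45}))$, either a violated test is listed or $u_{j^\ast}$ is accurate. Claim~\ref{claim:end} now gives Lemma~\ref{lem:trial}.
\end{proof}

\noindent{\bf The Algorithm.}
The algorithm proceeds in rounds. In each round it runs $\exp(CL^{45})$ independent trials with the current predictor. It estimates the gain of each listed cut within $\delta^4/2$, and it estimates $\int\chi\sigma$ within $\xi/4$ for each listed test. It then takes the first applicable action below.
\begin{itemize}
\item If some cut has estimated gain at least $3\delta^4/2$, return it.
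\item If the estimate for some test $\chi$ has absolute value at least $3\xi/4$, replace $g$ by $g\pm(\xi/4)\chi$, using the sign of the estimate. Clip the result to $[-1,1]$ and start a new round.
\item Return ``none''.
\end{itemize}

Suppose that all these estimates are accurate. Then (i) holds. Each update of $g$ uses a test with $\pm\int\chi\sigma\ge\xi/2$. Clipping can only move $g$ closer to $g^\ast$, so the update decreases $\int(g^\ast-g)^2(q+f)$ by at least
$$2\cdot\frac\xi4\cdot\frac\xi2-2\Big(\frac\xi4\Big)^2=\frac{\xi^2}8 .$$
This integral is initially at most $2$. Hence there are at most $1+16/\xi^2=\exp(O(L^5))$ rounds, and we stop after that many in any case. The algorithm returns ``none'' only if no trial in the last round is useful. Under the hypothesis of (ii), Lemma~\ref{lem:trial} shows that every round has a useful trial, except with probability at most $N^{-30}/2$.

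By Hoeffding's inequality, $\exp(O(L^5))$ samples per estimate make all the estimates accurate, except with probability at most $N^{-30}/2$. To evaluate $g$ at a point $x$, we replay its updates in order. Each update depends only on $x$, $\psi(x)$ and the preceding value of $g(x)$, so the cost is linear in the number of rounds. The total time is $\exp(O(L^{45}))$. This proves Proposition~\ref{prop:cut}, and with it Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition~\ref{prop:sq}}\label{sec:sq}

We hide one missing corner of the cube inside a deleted set whose low-order marginals are uniform.

Choose a prime $Q\in[k^3,2k^3]$. Let $\mathcal C\subseteq\mathbb F_Q^k$ consist of the values at $k$ distinct points of the polynomials of degree less than $k/4$. Any $k/4$ coordinates of a random word of $\mathcal C$ are independent and uniform. For $I\subseteq\{1,\dots,d\}$ of size $k$, let
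$$E_I=\{x\in[0,1)^d:(\lfloor Qx_i\rfloor)_{i\in I}\in\mathcal C\}.$$
This set has volume $\alpha=Q^{-3k/4}$. Let $f_0$ be uniform on $[0,1)^d$, and let $f_I$ be uniform on $[0,1)^d\setminus E_I$. Then $\dtv(f_0,f_I)=\alpha$ and $\opt_m(f_0)=0$.

Since $0\in\mathcal C$, the set $E_I$ contains the corner $\{\sum_{i\in I}x_i<1/Q\}$ of the cube. The corner has volume $\beta=Q^{-k}/k!$, and our parameters satisfy $4\alpha^2\le\beta$ and $\eps\le\beta/5$. Let $P$ be the cube with this corner removed. Its uniform density has $2d+2$ pieces, and $f_I\le\one_P/(1-\alpha)$. Therefore
$$\opt_m(f_I)\le\frac{\alpha-\beta}{1-\alpha}\le\alpha-\beta+2\alpha^2\le\alpha-\beta/2 .$$
A hypothesis within $\eps$ of $f_0$ is at distance at least $\alpha-\eps>\opt_m(f_I)+\eps$ from $f_I$. So no hypothesis is acceptable for both targets.

Next choose a prime $Q'\in[d/2k,d/k]$, so that $Q'\ge k$. Identify $\{1,\dots,k\}\times\mathbb F_{Q'}$ with a subset of the coordinates. The graphs of the polynomials of degree less than $k/4$ form a family $\mathcal I$ of at least $(d/2k)^{k/4}$ sets of size $k$. Any two of them share fewer than $k/4$ elements. Under $f_0$, conditionally on the shared coordinates, $f_I-1$ and $f_{I'}-1$ are independent and have mean zero. Hence the functions $f_I-1$, $I\in\mathcal I$, are orthogonal in $L^2(f_0)$. Their squared norms are $\alpha/(1-\alpha)\le1$. By Bessel's inequality, each query $\chi$ has $|\E_{f_I}[\chi]-\E_{f_0}[\chi]|>\tau$ for at most $\tau^{-2}$ sets $I$.

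Suppose that the algorithm makes fewer than $\tau^2|\mathcal I|/2$ queries, and answer each one with its mean under $f_0$. With probability at least $9/10$, the output is within $\eps$ of $f_0$. For a uniformly random $I\in\mathcal I$, all the answers are also valid for $f_I$ with probability at least $1/2$. So the algorithm fails on some $f_I$ with probability at least $2/5$, a contradiction. \qed

\section{Conclusions}\label{sec:concl}

We have shown that the cost of learning a log-concave density is at most quasi-polynomial in the dimension, the inverse accuracy, and the number of affine pieces needed to envelop the density. Two questions seem most pressing.
\begin{itemize}
\item Can inserted outliers be tolerated? The goal would be error $O(\opt)+\eps$ in quasi-polynomial time, where $\opt$ is now the total variation distance to the nearest $m$-piece density. Our proof uses $f\le\bar f$ both to bound the cumulants and to obtain the sign condition \eqref{eq:sign}.
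\item What is the right power of the logarithm? Proposition~\ref{prop:sq} rules out any exponent below $2$ for SQ algorithms. Most of our exponent comes from guessing each refinement of a slope blindly. A way to recognize partial progress could reduce it considerably.
\end{itemize}

\end{document}
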